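# HIGH-DIMENSIONAL CONVEX AUGMENTATION HAS A THRESHOLD AT $2^{d/2}$ NEIGHBOURS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SMOTE and its relatives output convex combinations of a sample point and its $k$ nearest neighbours. A recent analysis shows that tuning $k$ makes this output closer to the data distribution in $W_1$ than the sample is. Its bound needs $k>C_Q^d$, with $C_Q=\sqrt d$ in the proofs. We determine how many neighbours are really needed, for positive $C^2$ densities on the $d$-torus whose ratio of maximum to minimum is at most exponential in $d$. Let $n\to\infty$ and then $d\to\infty$, with $k^{1/d}\to c$. Over all arities, partner rules and weights, the smallest ratio of the synthetic error to the sample's error is exactly $(1-\sqrt{c^2-1})_+$. Subexponential $k$ therefore gains nothing in this limit, and an unbounded gain is possible if and only if $c\ge\sqrt2$. For $c>1$ we also compute the ratio of SMOTE at every fixed arity and weight law. Its infimum vanishes only from the tribonacci constant $c=1.839\ldots$ on. In fixed dimension $d\ge3$, a rate $n^{-\beta}$ requires $k\ge(2^{d/2}-1)(\beta-1/d)\log n-O(1)$. For large $d$ this constant is sharp up to a factor $1+\varepsilon$, at every rate between the empirical and the minimax one.

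## 1 INTRODUCTION

SMOTE (Chawla et al., 2002) places a synthetic point on the segment from an observation to one of its $k$ nearest neighbours. Later variants use larger simplices (Kachan et al., 2025). In all of them $k$ limits where a synthetic point can lie, and the usual value is $k=5$ whatever the dimension.

Several works find that this choice does poorly. SMOTE has little effect on many classifiers in high dimension (Blagus & Lusa, 2013), and it asymptotically copies the sample (Sakho et al., 2024). Its risk bounds contain a term of order $(k/n)^{1/d}$ (Xia & Klusowski, 2026), while a consistency analysis favours even smaller $k$ (Kamalov et al., 2026).

The closest work is Anonymous (2026). For smooth densities bounded below and $d\geq 3$, it proves that SMOTE with polynomially growing $k$ beats the empirical rate $n^{-1/d}$. Its chaining bound improves on the sample only when $k>C_Q^d$. The proofs use $C_Q=\sqrt d$, and the experiments bound an effective value by 1.3–1.5. This is a condition on an upper bound. It does not say whether exponentially many neighbours are necessary, what the base of the exponential is, or whether better partners and weights would remove the condition.

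We answer these questions on the torus, under Assumption 1. Our three contributions are the following.

**The best possible gain.** When $n\to\infty$ and then $d\to\infty$ with $k^{1/d}\to c$, we find the smallest error ratio of any generator that mixes within $k$-neighbourhoods (Theorem A). The lower bound holds even for generators that know the density. The matching generator uses only the data.

**The price of a faster rate.** In fixed dimension, each factor $e$ of improvement costs at least $2^{d/2}-1$ neighbours asymptotically. For large $d$, $(1+\varepsilon)2^{d/2}$ neighbours suffice (Theorem B). Logarithmically many neighbours then give the minimax rate, with an asymptotically sharp constant.

**What SMOTE itself achieves.** In the limit of Theorem A, the ratio for random partners at a fixed arity is the mean distance to an explicit set (Theorem C). We evaluate it for classical SMOTE and optimise it over all arities and weight laws (Section 4).

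Our arguments draw on stochastic geometry. The high-dimensional constant for the sample itself goes back to Talagrand (1992), and its dependence on the density to Dobrić & Yukich (1995). Unions of local convex hulls are known as support estimators (Getz & Wilmers, 2004; Aaron & Bodart, 2016). The hull of exponentially many random points was studied by Dyer et al. (1992), and its support function in a ball by Calka & Dadoun (2024). To our knowledge, none of this work gives the transport error of an augmented sample.

## 2 SETUP

Let $X_1,\dots,X_n$ be i.i.d. from $\mu_0$ on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with $d\ge3$, and let $\hat\mu_n$ be their empirical measure.

**Assumption 1** (Population). $\mu_0$ has a positive density $f\in C^2$ with $\max f\le\Lambda^d\min f$. The density may change with $d$, but $\Lambda$ does not.

This covers products of a fixed positive $C^2$ density on the circle.

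**Definition 2.1** ($k$-neighbour generator). Let $P_i$ be the convex hull of $X_i$ and its $k$ nearest other sample points, formed in the chart centred at $X_i$. Put $H=\bigcup_iP_i$. A *$k$-neighbour generator* is any measurable, possibly randomised, rule that returns a probability measure $\hat\nu_X$ carried by $H$.

We use two examples.

- *SMOTE of arity $K$* draws a uniform base $Z_1$ from the sample and a uniform ordered tuple $Z_2,\dots,Z_K$ of distinct points among its $k$ nearest neighbours. It draws independent weights $U$ from a fixed law on the simplex. Then $\hat\nu_X$ is the law of $Y=\sum_jU_jZ_j$ given the sample. *Classical SMOTE* has $K=2$ and flat weights. We do not split the sample into bases and partners, as the proofs of Anonymous (2026) do.
- The *projection generator* draws a point from a pilot estimate $\tilde\mu_n$ and returns a nearest point of $H$. Its *arity-$K$ version* projects on the union of the simplices that have at most $K$ vertices, all in one neighbourhood.

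As the pilot we take the estimator of Niles-Weed & Berthet (2022). For $d\geq3$ and a $C^2$ density bounded below, it satisfies $\mathbb EW_1(\tilde\mu_n,\mu_0)\le Cn^{-3/(d+4)}$, which is the minimax rate of that class.

With $\omega_d$ the volume of the unit ball, define

$$r(x)=(n\omega_df(x))^{-1/d},\qquad \bar r=\int r\,d\mu_0,\qquad \Gamma=\frac{\mathbb EW_1(\hat\nu_X,\mu_0)}{\mathbb EW_1(\hat\mu_n,\mu_0)}.$$

We write $o_n(1)$ for a term that vanishes as $n\to\infty$ in fixed dimension. We write $o(1)$ for a term $\epsilon_{n,d}$ with $\lim_{d}\limsup_{n}|\epsilon_{n,d}|=0$, and read $O(\cdot)$ in the same order of limits. Except in Theorem B and its corollary, $k$ depends on $d$ only. The case $K=1$ of Section D shows that

$$\mathbb EW_1(\hat\mu_n,\mu_0)=(1+o(1))\,\bar r.\tag{1}$$

Table 1: The limit of $\Gamma$ when $k^{1/d}\to c$, from Theorem A and Propositions 4.1 and 4.2.

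| generator | $c=1.1$ | $1.3$ | $\sqrt2$ | $1.6$ | $2$ | zero from |
|---|---|---|---|---|---|---|
| classical SMOTE | .932 | .849 | .812 | .759 | .665 | never |
| SMOTE, infimum over arities and weights | .666 | .420 | .311 | .158 | 0 | $1.839\ldots$ |
| best $k$-neighbour generator | .542 | .169 | 0 | 0 | 0 | $\sqrt2$ |

## 3 MAIN RESULTS

**Theorem A** (The best gain from $c^d$ neighbours). *Let Assumption 1 hold and let $k^{1/d}\to c\in[1,\infty)$.*

*(i) Every $k$-neighbour generator has $\Gamma\ge(1-\sqrt{c^2-1})_+-o(1)$. More precisely, for every fixed $d\ge3$ and $k\ge1$,*

$$\liminf_{n\to\infty}\frac{\mathbb EW_1(\hat\nu_X,\mu_0)}{\bar r}\ge1-\frac1d-k^{1/d}\Big(\sqrt{1-(kd)^{-2/(d-1)}}+\frac1d\Big).\tag{2}$$

*(ii) The projection generator has $\Gamma=(1-\sqrt{c^2-1})_++o(1)$. For fixed $K\ge2$, its arity-$K$ version exceeds this value by at most $c/\sqrt{K-1}+o(1)$.*

At $c=1$ the lower bound is one. Thus no arity and no choice of weights gives a limiting gain with $k=5$, or with any $k=e^{o(d)}$. A gain first appears for $c>1$, and it becomes unbounded at $c=\sqrt2$.

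**Why $\sqrt2$ appears.** Suppose that $y$ lies in the hull of the neighbourhood of $x$. Some point $z$ of that neighbourhood then has $\langle z-y,x-y\rangle\le0$, so $|z-x|^2\ge|x-y|^2+|z-y|^2$. The radius of the neighbourhood is therefore at least $\sqrt2$ times the distance from $y$ to the sample. Since that radius holds $k$ points, a hole around $y$ that should have held about $2^{-d/2}k$ points leaves $y$ uncovered. The next theorem shows that in high dimension no other obstruction is more likely on the exponential scale.

**Theorem B** (The price of a faster rate). *Let Assumption 1 hold, and let $n\ge n_0$ and $1\le k\le\sqrt n$. The constants $n_0$, $c_1>0$ and $C$ depend only on $d$, $f$ and $\varepsilon$.*

*(i) For every $d\ge3$, every $k$-neighbour generator satisfies*

$$\mathbb EW_1(\hat\nu_X,\mu_0)\ge c_1n^{-1/d}\exp\Big(-\frac{k}{2^{d/2}-1}\Big).$$

*(ii) For every $\varepsilon>0$ and $d\ge d_0(\varepsilon)$, the projection generator satisfies*

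$$\mathbb EW_1(\hat\nu_X,\mu_0)\le Cn^{-1/d}\exp\Big(-\frac{(1-\varepsilon)k}{2^{d/2}}\Big)+Cn^{-3/(d+4)}.$$

Solving these bounds for $k$ gives the following.

**Corollary 3.1** (Neighbours needed for a rate). *Under Assumption 1, fix $d\ge3$ and $1/d<\beta\le3/(d+4)$. A $k$-neighbour generator with error $O(n^{-\beta})$ must have*

$$k\ge(2^{d/2}-1)(\beta-1/d)\log n-O(1).$$

*For $d\ge d_0(\varepsilon)$, the choice $k=\lceil(1+\varepsilon)2^{d/2}(\beta-1/d)\log n\rceil$ suffices.*

For comparison, Anonymous (2026) reaches $\beta=2/(d+2)$ with $k\asymp n^{2/(d+2)}$. The lower bound in that paper assumes equally weighted bases and a bias of second order in the locality. Ours assumes neither.

SMOTE chooses its partners blindly, and it pays for this. To state how much, put $v_1=0$ and $v_j=ce_j$ for $2\le j\le K$ in $\mathbb R^K$. For $w\in\mathbb R^K$ and nonempty $S\subset\{1,\dots,K\}$, let $D_S(w)$ be the $|S|$-dimensional volume of the parallelotope spanned by $(v_j-w)_{j\in S}$. Define

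$$F_c=\{w:\ D_S(w)\ge1\text{ for all }S\},\qquad\gamma_c(u)=\operatorname{dist}\Big(\sum_ju_jv_j,\ F_c\Big).$$

**Theorem C** (The ratio of SMOTE). *Let Assumption 1 hold and let $k^{1/d}\to c\in(1,\infty)$. For every fixed arity and every fixed weight law, SMOTE has $\Gamma=\mathbb E\gamma_c(U)+o(1)$.*

**Why determinants appear.** In units of $r$, a typical tuple is nearly congruent to $v_1,\dots,v_K$. Around a fixed target point, the sample contains about $D_S(w)^d$ approximate copies of $(v_j-w)_{j\in S}$. The target sees the whole configuration only if it sees every part of it. The same principle decides which small subgraphs occur in a random graph (Bollobás, 1981).

**Proof ideas.** Theorems A and B reduce to estimating the distance from a point to $H$. For Theorem A we use Urysohn's inequality in one direction and Maurey's averaging argument (Pisier, 1981) in the other. Theorem B(ii) combines a union bound over tilings, as in Balister et al. (2005), with a geometric lemma on antipodal points. That lemma uses the fact that random hyperplanes sample large sets well, an idea we take from Klartag & Regev (2011). Theorem C rests on a soft-covering argument in the spirit of Wyner (1975). The full proofs are in the appendix.

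## 4 THE CHOICE OF WEIGHTS

**Proposition 4.1** (Pairs and Dirichlet weights). *Let $c>1$ and $a=\sqrt{1-c^{-2}}$. For pairs,*

$$\gamma_c(u)^2=c^{-2}+\big(a-c\min\{u_1,u_2\}\big)_+^2,$$

*and classical SMOTE has*

$$\mathbb E\gamma_c(U)=\frac1c\Big(1+a-\frac{2a}c+\frac{\operatorname{arcosh}c}{c^2}\Big).\tag{3}$$

*At every arity $\gamma_c\ge c^{-(K-1)}$. For $\mathrm{Dir}(\alpha,\dots,\alpha)$ weights, $\mathbb E\gamma_c(U)\ge1-c\sqrt{(\alpha+1)/(K\alpha+1)}$.*

To halve the error of the sample, classical SMOTE needs $c\approx3.0$, whereas the projection generator needs $c=\sqrt5/2\approx1.12$. At fixed $c$ and $\alpha$, the limiting gain of Dirichlet weights disappears as $K\to\infty$, so a finite arity is best. Unequal weights can do better.

**Proposition 4.2** (Optimal weights). *Let $c>1$, put $g_j=(c^2-1)c^{-2j}$ for $j\geq1$, and let $\tau=1.839\ldots$ be the real root of $\tau^3=\tau^2+\tau+1$.*

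*(i) If $c\ge\tau$, give weight $\sqrt{g_j}/c$ to the $j$-th partner and the remainder to the base. This attains the minimum $\gamma_c=c^{-(K-1)}$ at every arity.*

*(ii) If $c<\tau$, let $b>0$ solve $\sum_j(\sqrt{g_j}-b)_+=c$. The minimum of $\mathbb E\gamma_c(U)$ over all arities and weight laws is*

$$\Big(\sum_{j\ge1}\min\{g_j,b^2\}\Big)^{1/2}>0.$$

*It is attained by the partner weights $(\sqrt{g_j}-b)_+/c$, of which finitely many are nonzero.*

Geometrically decaying coefficients are familiar from sparse regression codes (Venkataramanan et al., 2014). Here they must also sum to at most one, and this constraint produces $\tau$.

## 5 LIMITATIONS AND CONCLUSION

All results concern the synthetic distribution on the torus, rather than a finite sample from it. Theorems A and C let $n\to\infty$ first, so they do not give the sample size at which the gain starts. Theorem C fixes the arity before $d$ grows. The constant in Theorem B is matched only for large $d$, and its prefactors depend on $d$. The projection generator uses a density estimate, and its role is to show that the lower bounds cannot be raised.

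Within these limits, an exponential neighbour count is necessary for every convex generator. Any base above one gives a gain. The gain can be made unbounded exactly from $\sqrt2$ on, and from the tribonacci constant on for SMOTE with data-independent weights.

## REPRODUCIBILITY STATEMENT

No simulations are used. Table 1 evaluates the stated formulas.

## APPENDIX

Section A collects standard tools. Sections B, C and D prove Theorems A, B and C, and Section E proves the propositions. Section D also proves (1), without using Sections B and C.

## A PRELIMINARIES

**Reduction to distances.** Every measure $\nu$ carried by $H$ satisfies

$$W_1(\nu,\mu_0)\ge\int\operatorname{dist}(y,H)\,\mu_0(dy).\tag{4}$$

The projection generator is within $\int\operatorname{dist}(\cdot,H)\,d\tilde\mu_n$ of its pilot. The integrand is 1-Lipschitz, so

$$\mathbb EW_1(\hat\nu_X,\mu_0)\le\int\mathbb E\operatorname{dist}(y,H)\,\mu_0(dy)+2Cn^{-3/(d+4)}.\tag{5}$$

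The last term is $o_n(1)\bar r$, because $d\ge3$. The same bound holds for the arity-$K$ version, with its own set in place of $H$.

**The local limit.** Let $\lambda$ be Lebesgue measure divided by $\omega_d$, so that $\lambda(B(0,t))=t^d$. Let $\Pi$ be a Poisson process of intensity $\lambda$. On every fixed ball, the point set $\{(X_i-y)/r(y)\}$ converges to $\Pi$ in total variation as $n\to\infty$, uniformly in $y$. This follows from the Poisson limit of the binomial count and the uniform continuity of $f$.

Write $\delta_n(y)$ for the distance from $y$ to the sample. Binomial tail bounds show that $\delta_n(y)/r(y)$ is bounded in every $L^p$ as $n\to\infty$. Its $d$-th power converges to a standard exponential variable.

We also use the Mecke formula (Last & Penrose, 2017). It states that the sum of a function $\phi\geq0$ over ordered $j$-tuples of distinct points of $\Pi$ has mean $\int\phi\,d\lambda^{\otimes j}$.

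**Urysohn's inequality.** For a compact convex set $P$, let $w(P)=\mathbb E_\theta\max_{x\in P}\langle\theta,x\rangle$, with $\theta$ uniform on the unit sphere. Then $\operatorname{vol}(P)\le\omega_dw(P)^d$ (Schneider, 2014). Moreover $w(P+B(0,t))=w(P)+t$.

## B PROOF OF THEOREM A

**Step 1: the width of a neighbourhood.** The variable $\theta_1^2$ has law $\mathrm{Beta}(\frac12,\frac{d-1}2)$, which is stochastically smaller than $\mathrm{Beta}(1,\frac{d-1}2)$. Hence $\mathbb P(\theta_1>s)\le(1-s^2)^{(d-1)/2}$. Choose $s$ so that the right side equals $1/(kd)$.

Let $R_i$ be the distance from $X_i$ to its $k$-th neighbour. A union bound over the neighbours gives

$$w(P_i)\le aR_i,\qquad a:=\sqrt{1-(kd)^{-2/(d-1)}}+1/d.$$

**Step 2: the lower bound.** Put $M_i=n\mu_0(B(X_i,R_i))$. Given $X_i$, the variable $M_i/n$ is $\mathrm{Beta}(k,n-k)$, so $M_i$ has conditional mean $k$.

With probability $1-o_n(1)$, all the $R_i$ are at most $n^{-1/(2d)}$. On this event $f$ and $r$ vary by a factor $1+o_n(1)$ near each $P_i$. For $0\le t\le1$, Urysohn's inequality then gives

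$$\int r(y)\,\mathbf 1\{\operatorname{dist}(y,P_i)\le tr(y)\}\,\mu_0(dy)\le(1+o_n(1))\frac{r(X_i)}n\big(t+aM_i^{1/d}\big)^d.$$

By Minkowski's inequality, the last factor has conditional mean at most $(t+ak^{1/d})^d$. Summing over $i$ yields

$$\int r(y)\,\mathbb P\big(\operatorname{dist}(y,H)>tr(y)\big)\,\mu_0(dy)\ge\bar r\,\big(1-(t+ak^{1/d})^d-o_n(1)\big).$$

If $ak^{1/d}\ge1$, then (2) is trivial. Otherwise integrate over $0\le t\le1-ak^{1/d}$ and use (4) to obtain (2). Since $ak^{1/d}\to\sqrt{c^2-1}$, part (i) follows from (1).

**Step 3: the upper bound.** If $c=1$, use (5) and the fact that the sample belongs to the set on which we project. For $c>1$, fix $0<p<\sqrt{c^2-1}$. Choose $p'>p$ and $c'<c$ with $c'^2-p'^2>1$.

Let $x$ be the point of $\Pi$ nearest to $0$, and put $e=-x/|x|$. The variable $|x|^d$ is standard exponential. Given $x$, the other points form a Poisson process outside $B(0,|x|)$. The cap

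$$\mathcal C=\{z\in B(x,c'):\ \langle z-x,e\rangle\ge p\}$$

contains a cylinder of height $p'-p$ and radius $\sqrt{c'^2-p'^2}>1$. Hence $\lambda(\mathcal C)\to\infty$ with $d$. Also $c'^d/k\to0$. With probability tending to one, therefore, $\mathcal C$ contains at least $K-1$ points, and all points of $B(x,c')$ belong to the neighbourhood of $x$.

Given $x$ and a count of at least $K-1$ in $\mathcal C$, pick $K-1$ of those points at random. They are i.i.d., and their law is symmetric about the line through $0$ and $x$. The distance $\xi$ from their average $\bar z$ to that line therefore has second moment at most $c^2/(K-1)$.

Since $\langle\bar z-x,e\rangle\ge p$, the segment $[x,\bar z]$ contains a point whose axial displacement from $x$ is $\min\{p,|x|\}$. That point is within $(|x|-p)_++\xi$ of the origin.

For $|x|\le2$ the construction depends only on $\Pi\cap B(0,2+c)$, so the local limit applies. When the construction fails we use the bound $\delta_n(y)$, which contributes $o(1)r(y)$ by Cauchy–Schwarz. The mean distance from $y$ to the arity-$K$ set is thus at most

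$$\big((1-p)_++c/\sqrt{K-1}+o(1)\big)\,r(y).$$

Let $p\uparrow\sqrt{c^2-1}$ and apply (5) and (1). The set $H$ contains the arity-$K$ set for every $K$, which proves (ii). □

## C PROOF OF THEOREM B

**Part (i).** Fix $y$, lift the sample periodically to $\mathbb R^d$, and use coordinates centred at $y$ with unit $k^{1/d}r(y)$. A fixed bounded set $A$ then contains $(1+o_n(1))k\lambda(A)$ points on average, uniformly in $y$ and in $k\le\sqrt n$.

For a unit vector $e$ and $0\le t<s$, put

$$\mathcal C_e=\{z:\ |z|\ge s,\ |z-se|^2\le2s^2-2st\}.$$

At $t=0$ we have $\lambda(\mathcal C_e)>(2^{d/2}-1)s^d$, because $B(0,s)\not\subset B(se,\sqrt2s)$. We can therefore fix $t>0$ and $s$ with $s^d<1/(2^{d/2}-1)$ and $\lambda(\mathcal C_e)>1$.

For large $n$, the ball $B(0,s)$ is empty with probability at least $\exp(-k/(2^{d/2}-1))$. Given this event, the sample is i.i.d. from $\mu_0$ conditioned off the ball. Take a fine net of directions and shrink the outer radius slightly. This gives finitely many sets of $\lambda$-measure above one, such that every $\mathcal C_e$ contains one of them. By Chebyshev's inequality, for $k\ge k_0(d)$, every $\mathcal C_e$ contains at least $k+1$ distinct sample points with conditional probability at least $1/2$.

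On this event, consider any lifted base $x=\rho e$, where $\rho\ge s$. Each $z\in\mathcal C_e$ has $\langle z,e\rangle\ge t$, and so

$$|z-x|^2=|z-se|^2+\rho^2-s^2-2(\rho-s)\langle z,e\rangle\le\rho^2+s^2-2\rho t.$$

The right side therefore bounds the squared $k$-NN radius of $x$. Every vertex $z$ of the hull of $x$ has $|z|\ge s$, whence

$$2\rho\langle z,e\rangle=|z|^2+\rho^2-|z-x|^2\ge2\rho t.$$

Thus every hull is at distance at least $t$ from the origin, that is, $\operatorname{dist}(y,H)\ge tk^{1/d}r(y)$. Now (4) proves (i) for $k\ge k_0$. Smaller $k$ follow after decreasing $c_1$, since $H$ grows with $k$. □

The converse needs a deterministic statement.

**Lemma C.1** (Antipodal points with a common neighbour). *Let $0<\varepsilon<1/8$ and $d\ge d_0(\varepsilon)$. Let $A\subset B(0,2)$ be closed, with $\lambda(B(0,2)\setminus A)\le1-2\varepsilon$. Then there are $x,z,z'\in A$ such that $0\in[z,z']$ and*

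$$\max\{|z-x|^2,\ |z'-x|^2\}\le2(1+\varepsilon/d).$$

*Proof. Step 1: short chords.* For a unit vector $v$, let $s(v)$ be the least $s\ge0$ with $sv\in A$, and let $s(v)=2$ if there is none. Put $T(v)=s(v)^d$. Polar coordinates give $\mathbb ET(v)\le1-2\varepsilon$ for uniform $v$. By Markov's inequality, the set

$$V=\{v:\ T(v)+T(-v)\le2-2\varepsilon\}$$

has probability at least $\varepsilon$.

For $v\in V$, define $\ell$ by $\ell^d=T(v)+\varepsilon\in[\varepsilon,2]$. Then $T(-v)\le2-\ell^d\le\ell^{-d}$. The points $z=s(v)v$ and $z'=-s(-v)v$ thus belong to $A$ and to the segment $[-v/\ell,\ell v]$.

Put $t(v)=(\ell-1/\ell)/2$ and $\delta=\varepsilon/(2d)$. For large $d$ we have $\ell^{\pm1}\le2$ and $|t(v)|\le L/d$, where $L=2\log(1/\varepsilon)$. Suppose that $|x|\le1$ and $|\langle x,v\rangle-t(v)|\le\delta$. Expanding the squares gives

$$|x-\ell v|^2\le2+2\ell\delta,\qquad|x+v/\ell|^2\le2+2\delta/\ell.$$

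By convexity of balls, $z$ and $z'$ then satisfy the required bound. It remains to find such an $x\in A$ for some $v\in V$.

*Step 2: thin slabs meet $A$.* Let $A'=A\cap\{1/2\le|x|\le1\}$, so that $\lambda(A')\ge\varepsilon$ for large $d$. Cover $[-L/d,L/d]$ by intervals $I$ of length $\delta$. Their number depends only on $\varepsilon$. Put

$$N_I(v)=\int_{A'}|x|\,\mathbf 1\{\langle x,v\rangle\in I\}\,\lambda(dx).$$

On $I$, the density of $\langle x,v\rangle$ is $(1+o(1))\sqrt{d/2\pi}/|x|$. Hence

$$\mathbb EN_I=(1+o(1))\,\delta\sqrt{d/2\pi}\;\lambda(A').$$

For $d\ge4$, the projection of $v$ on a plane has density at most $d/2\pi$. If $x$ and $x'$ make an angle $\vartheta$, the pair $(\langle x,v\rangle,\langle x',v\rangle)$ therefore has density at most $d/(2\pi|x||x'|\sin\vartheta)$. It follows that

$$\mathbb EN_I^2\le\frac{\delta^2d}{2\pi}\Big(\lambda(A')^2+\iint_{B(0,1)^2}\Big(\frac1{\sin\vartheta}-1\Big)\,d\lambda\,d\lambda\Big).$$

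The double integral equals $\int_0^\pi\sin^{d-3}\big/\int_0^\pi\sin^{d-2}-1$, which tends to zero. So $\mathbb P(N_I>0)\ge(\mathbb EN_I)^2/\mathbb EN_I^2\to1$, uniformly in $A$. For large $d$, some $v\in V$ has $N_I(v)>0$ for every $I$. The interval containing $t(v)$ supplies $x$. □

**Part (ii).** We may assume $\varepsilon<1/8$. Put $m=(1-\varepsilon)2^{-d/2}k$. Centre the coordinates at $y$ with unit $m^{1/d}r(y)$, so that a fixed bounded set $A$ contains $(1+o_n(1))m\lambda(A)$ points on average.

Let $R=\sqrt{2(1+\varepsilon/d)}$. Since $mR^d\le e^{-\varepsilon/2}k$, we can fix $\eta=\eta(d,\varepsilon)>0$ with $m(R+3\eta)^d\le(1-\varepsilon/3)k$. Cover $B(0,2)$ by finitely many grid cubes $Q$ of diameter $\eta$. Let $A_Q$ be the convex hull of the sample points in $Q$, and put

$$A=B(0,2)\cap\bigcup_QA_Q.$$

Divide each $Q$ into $M^d$ equal subcubes. A subcube that is not contained in $A_Q$ is either empty of sample points or meets $\partial A_Q$. At most $C_dM^{d-1}$ subcubes meet the boundary of a convex subset of $Q$. Choose $M=M(d,\varepsilon)$ so that, for every sample, the boundary subcubes have total $\lambda$-measure at most $\varepsilon$.

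We exclude two events.

1. The empty subcubes have total measure at least $1-3\varepsilon$. A union bound over sets of subcubes gives probability at most $Ce^{-(1-4\varepsilon)m}$.
2. A ball of radius $R+3\eta$ about the centre of some $Q$ contains more than $k$ sample points. Each such count has mean at most $(1-\varepsilon/4)k$. By Chernoff's bound the probability is at most $Ce^{-\varepsilon^2k/32}$.

Outside these events, Lemma C.1 gives $x,z,z'\in A$. Choose a cube $Q$ with $x\in A_Q$ and a sample point $x^*\in Q$. Both $z$ and $z'$ are convex combinations of sample points within $R+2\eta$ of $x^*$. That ball holds at most $k$ sample points, so they all belong to the neighbourhood of $x^*$. The hull of this neighbourhood contains $[z,z']$, and hence $y\in H$.

Enlarge $d_0$ so that $2^{-d/2}\le\varepsilon^2/32$. Then

$$\mathbb P(y\notin H)\le C\exp\big(-(1-5\varepsilon)2^{-d/2}k\big).$$

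Since $\operatorname{dist}(y,H)\le\delta_n(y)\mathbf 1\{y\notin H\}$, Hölder's inequality gives

$$\mathbb E\operatorname{dist}(y,H)\le\|\delta_n(y)\|_{1/\varepsilon}\,\mathbb P(y\notin H)^{1-\varepsilon}\le Cn^{-1/d}\exp\big(-(1-6\varepsilon)2^{-d/2}k\big).$$

Apply (5) and replace $\varepsilon$ by $\varepsilon/6$. □

## D PROOF OF THEOREM C

We prove that, for every $K\ge1$,

$$\mathbb EW_1(\hat\nu_X,\mu_0)=\big(\mathbb E\gamma_c(U)+o(1)\big)\,\bar r.\tag{6}$$

At $K=1$ there are no partners, $\hat\nu_X=\hat\mu_n$ and $\gamma_c=1$. So (6) gives both (1) and the theorem.

### D.1 Three preparations

**The set $F_c$.** The volume $D_S(w)$ is the distance from $w$ to the affine hull of $(v_j)_{j\in S}$, multiplied by a constant. This constant is $c^{|S|-1}$ if $1\in S$ and $\sqrt{|S|}\,c^{|S|-1}$ otherwise. Two facts follow. First, $e_1+\sum_ju_jv_j\in F_c$, so $\gamma_c\le1$. Second, every $D_S$ is even in $w_1$ and strictly increasing in $|w_1|$.

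**A typical tuple.** Given the base $Z_1$ and the distance to its $(k+1)$-st neighbour, the $k$ nearest neighbours, in random order, are i.i.d. from $\mu_0$ restricted to that ball. Divide their offsets from $Z_1$ by $r(Z_1)$. As $n\to\infty$ they converge, with all moments and uniformly in $Z_1$, to $\zeta^{1/d}V_1,\dots,\zeta^{1/d}V_k$. Here $\zeta\sim\mathrm{Gamma}(k+1)$, the $V_i$ are uniform in the unit ball, and all these variables are independent.

Put $T_j=(Z_j-Z_1)/r(Z_1)$. For $i,j\ge2$ it follows that

$$\mathbb E\big[\,|\langle T_i,T_j\rangle-c^2\mathbf 1_{i=j}|\ \big|\ Z_1\big]=o(1).\tag{7}$$

The average of all $k$ rescaled offsets has limiting second moment at most $(k+1)^{2/d}/k$, which tends to zero with $d$.

**From total variation to transport.** A small total variation distance does not by itself give a transport cost below $\bar r$. We also need to control the mean displacement.

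**Lemma D.1.** *Given the sample $X$, let $\rho$ be the law of $X_I+\Delta$, where $I$ is a uniform index and $\Delta$ is a random vector in $\mathbb R^d$. Suppose that $\rho$ has a density and that*

$$\mathbb E\|\rho-f\|_{L^1}=o(d^{-3/2}),\qquad\mathbb E\big|\mathbb E[\Delta\mid X,I]\big|=o(\bar r),\qquad\mathbb E|\Delta|^2=O(\bar r^2).$$

*Then $\mathbb EW_1(\rho,\mu_0)=o(\bar r)$.*

*Proof.* Put $\sigma=d\bar r$. For a 1-Lipschitz function $g$, let $g_\sigma=g*\mathcal N(0,\sigma^2I_d)$. Then $|g-g_\sigma|\le\sigma\sqrt d$, $|\nabla g_\sigma|\le1$ and $\|\nabla^2g_\sigma\|_{\rm op}\le1/\sigma$. Write

$$(\rho-\mu_0)g=(\rho-\mu_0)(g-g_\sigma)+(\rho-\hat\mu_n)g_\sigma+(\hat\mu_n-\mu_0)g_\sigma.$$

We bound the expected supremum over $g$ of each term. The first is at most $d^{3/2}\bar r\,\mathbb E\|\rho-f\|_{L^1}=o(\bar r)$. By Taylor's formula, the second is at most

$$\mathbb E\big|\mathbb E[\Delta\mid X,I]\big|+\mathbb E|\Delta|^2/(2\sigma)=o(\bar r).$$

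By Parseval's identity and $\|\nabla g\|_{L^2}\le1$, the square of the third is at most

$$\frac1n\sum_{\xi\in\mathbb Z^d\setminus0}\frac{e^{-4\pi^2\sigma^2|\xi|^2}}{4\pi^2|\xi|^2}=\frac{1+o_n(1)}n\int_{\sigma^2}^\infty(4\pi t)^{-d/2}dt\le\frac{\sigma^{2-d}}n$$

for large $n$. Assumption 1 gives $\max f\le\Lambda^d$, so $n\sigma^d\ge(d/\Lambda)^d/\omega_d$. The third term is therefore at most $d(\Lambda/d)^{d/2}\omega_d^{1/2}\bar r=o(\bar r)$. □

### D.2 The lower bound

Fix $\delta\in(0,1)$ and $L=2c+4$. Call $y$ *regular* if any $j\le K$ distinct points of $\{(X_i-y)/r(y)\}\cap B(0,L)$ span a parallelotope of $j$-volume at least $1-\delta$.

For a linear subspace $E$ of dimension $i\le K-1$,

$$\int_{B(0,L)}\operatorname{dist}(p,E)^{-(d-K)}\lambda(dp)\le(2L)^i\,\frac{(d-i)\omega_{d-i}}{\omega_d}\int_0^Ls^{K-i-1}ds=d^{O(1)},$$

since $\omega_{d-i}/\omega_d\le d^{i/2}$. The volume of a parallelotope is the product of its Gram–Schmidt heights. By the Mecke formula and Markov's inequality, $\Pi$ therefore has a violating tuple with probability at most $d^{O(1)}(1-\delta)^{d-K}$. Hence $y$ is irregular with probability $o(1)$, uniformly in $y$.

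Given the sample, extend an optimal coupling of $\hat\nu_X$ and $\mu_0$ to a coupling of $(Z,U)$ with $y\sim\mu_0$. Outside an event of probability $o(1)$, the point $y$ is regular and, by (7), the Gram matrix of $T_2,\dots,T_K$ is within $\delta$ of $c^2I$. We claim that then, for large $n$,

$$|Y-y|\ge\big(\gamma_c(U)-\eta(\delta)\big)\,r(Z_1),\tag{8}$$

where $\eta(\delta)\to0$ as $\delta\to0$, independently of $d$.

If $|Y-y|\ge r(Z_1)$, this follows from $\gamma_c\le1$. Otherwise $r(y)/r(Z_1)=1+o_n(1)$, and for small $\delta$ all vertices lie within $Lr(y)$ of $y$. After rescaling, the $K+1$ points $Z_1,\dots,Z_K,y$ embed isometrically in a fixed bounded subset of $\mathbb R^K$. Suppose that (8) failed by a fixed amount along a sequence $\delta\to0$. A subsequence would converge, up to isometry, to $v_1,\dots,v_K$, a weight vector $u$ and a point $w\in F_c$ with $|w-\sum_ju_jv_j|<\gamma_c(u)$. This contradicts the definition of $\gamma_c$.

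The weights are independent of $Z_1$, and $\mathbb Er(Z_1)=\bar r$. The exceptional event costs $o(\bar r)$, because $r\le\Lambda\bar r$. Taking expectations in (8) and letting $\delta\to0$ proves the lower bound in (6).

### D.3 The upper bound

It suffices to treat deterministic weights $u$. Indeed, $W_1$ is convex, and by (7) the error divided by $\bar r$ is Lipschitz in $u$ with constant $O(1)$. A bound for each $u$ therefore holds uniformly and can be integrated.

Fix $w\in\mathbb R^K$ with $w_1>0$ and $D_S:=D_S(w)>1$ for every $S$. By Section D.1, the infimum of $|w-\sum_ju_jv_j|$ over such $w$ is $\gamma_c(u)$. Put $a_j=w_j/c$ for $j\ge2$ and $a_1=1-\sum_{j\ge2}a_j$. With $V$ independent and uniform in the unit ball, let $\rho$ be the law, given the sample, of

$$Y'=\sum_ja_jZ_j+w_1r(Z_1)V.$$

Use the same tuple for $Y$ and $Y'$. Then (7) gives

$$\mathbb EW_1(\hat\nu_X,\rho)\le\Big(\Big|w-\sum_ju_jv_j\Big|+o(1)\Big)\bar r.$$

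It remains to apply Lemma D.1 with $\Delta=Y'-Z_1$. The conditional mean of $\Delta$ is $\sum_{j\ge2}a_j$ times the average offset of the $k$ neighbours. Both conditions on $\Delta$ thus follow from Section D.1 and $r\le\Lambda\bar r$. We now verify the $L^1$ condition.

**Step 1: a count below the density.** Let $G$ be the Gram matrix of $(v_j-w)_{j\le K}$, and define $c'$ by $c'^d=k-k^{3/4}$. For a small fixed $\delta>0$, let $\mathcal E\subset(\mathbb R^d)^K$ consist of the tuples $p$ with

$$|p_j-p_1|\le c'\ \ (j\ge2),\qquad\Big|\sum_ja_jp_j\Big|\le w_1,\qquad\|\operatorname{Gram}(p)-G\|\le\delta.$$

All their points lie in a ball $B(0,L')$ whose radius does not depend on $d$. Let $N$ count the ordered tuples of distinct points of $\Pi$ in $\mathcal E$.

By the Mecke formula and a Poisson tail bound, every point of $\Pi\cap B(0,L')$ has at most $k$ other points within distance $c'$, except with probability $L'^de^{-\sqrt k/2}$. When this holds, SMOTE can draw every tuple counted by $N$.

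A given tuple has probability at least $1/(nk^{K-1})$, and its noise has density $nf(Z_1)w_1^{-d}$. We also have $\|\rho-f\|_{L^1}=2\int(1-\rho/f)_+\,d\mu_0$. Since $\partial\mathcal E$ is null, the local limit gives

$$\limsup_n\mathbb E\|\rho-f\|_{L^1}\le2\,\mathbb E\Big(1-\frac N{w_1^dk^{K-1}}\Big)_++2L'^de^{-\sqrt k/2}.\tag{9}$$

**Step 2: the mean.** The linear map

$$p\mapsto\Big(-\sum_ja_jp_j,\ p_2-p_1,\ \dots,\ p_K-p_1\Big)$$

preserves volume, because $\sum_ja_j=1$. It sends $(v_j-w)_j$ to $(w_1e_1,ce_2,\dots,ce_K)$. Independent uniform points in balls of radii $w_1,c',\dots,c'$ have a Gram matrix within any fixed tolerance of $\operatorname{diag}(w_1^2,c^2,\dots,c^2)$, except with probability $e^{-\Omega(d)}$. Therefore

$$\mathbb EN=\lambda^{\otimes K}(\mathcal E)=\big(1-e^{-\Omega(d)}\big)w_1^dk^{K-1}=(D+o(1))^d,\tag{10}$$

where $D=D_{\{1,\dots,K\}}=w_1c^{K-1}$.

**Step 3: the variance.** Let $\phi_S(p_S)$ be the integral of $\mathbf 1_{\mathcal E}$ over the coordinates outside $S$. By the Mecke formula, $\operatorname{Var}N$ is a sum over the ways in which two tuples can share at least one point. Each term has the form $\int\phi_S\phi_{S'}$ with permuted arguments, where $|S|=|S'|\geq1$. Since $\int\phi_S=\mathbb EN$, Cauchy–Schwarz gives

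$$\operatorname{Var}N\le C_K\,\mathbb EN\,\max_{S\ne\emptyset}\|\phi_S\|_\infty.$$

To bound $\phi_S$, add the missing points one at a time. Suppose that $i$ points are already placed, and let $h$ be the next Gram–Schmidt height for the matrix $G$. The next point lies in $B(0,L')$ and within $h+\eta$ of the span of the earlier ones. Here $\eta\to0$ with $\delta$, because $G$ is nonsingular. This region has $\lambda$-measure at most $(2L')^id^{i/2}(h+\eta)^{d-i}$.

The heights of the missing points multiply to $D/D_S$. Hence $\|\phi_S\|_\infty\le d^{O(1)}(D/D_S+\eta')^d$, where $\eta'\to0$ with $\delta$. Every $D_S$ exceeds one, so for small $\delta$, (10) gives

$$\operatorname{Var}N/(\mathbb EN)^2\le e^{-\Omega(d)}.$$

The right side of (9) is thus exponentially small in $d$. Lemma D.1 applies, and taking the infimum over $w$ completes the proof of (6). □

## E THE OPTIMISATION OVER WEIGHTS

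The constraints in $F_c$ with $1\in S$ read

$$\sum_{j\notin T}w_j^2\ge c^{-2|T|}\qquad\text{for all }T\subset\{2,\dots,K\},\tag{11}$$

where the sum includes $j=1$. When $|w|=1$ they imply the other constraints, since $D_{T\cup\{1\}}(w)\le|w|\,D_T(w)$.

**Proof of Proposition 4.1.** Taking $T=\{2,\dots,K\}$ in (11) gives $\gamma_c\ge c^{-(K-1)}$. Taking $T=\emptyset$ gives $\gamma_c(u)\ge1-c|u|_2$. The Dirichlet bound follows from $\mathbb E|U|_2^2=(\alpha+1)/(K\alpha+1)$.

For pairs,

$$F_c=\{w:\ |w_1|\ge1/c,\ |w|\ge1,\ |w-ce_2|\ge1\}.$$

By symmetry assume $s:=cu_2\le c/2$. Note that $a\le c/2$.

If $s\ge a$, the point $(1/c,s)$ lies in $F_c$, so $\gamma_c=1/c$.

If $s<a$, the point $(1/c,a)$ lies in $F_c$, at squared distance $c^{-2}+(a-s)^2$ from $(0,s)$. No point of $F_c$ with $w_2\ge a$ is closer, since $|w_1|\ge1/c$. A point of $F_c$ with $w_2<a$ has squared distance

$$|w|^2-2sw_2+s^2\ge1-2sa+s^2=c^{-2}+(a-s)^2.$$

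This proves the formula for $\gamma_c$. For flat weights its mean is

$$\frac{1-2a/c}{c}+\frac2c\int_0^a\sqrt{c^{-2}+t^2}\,dt,$$

which equals (3). □

**Proof of Proposition 4.2.** We have

$$\sum_{j>m}g_j=c^{-2m},\qquad\sum_{j\ge1}\sqrt{g_j}=\sqrt{\frac{c+1}{c-1}}.$$

The second sum is at most $c$ exactly when $c\ge\tau$. The point

$$w^*=\big(c^{-(K-1)},\sqrt{g_1},\dots,\sqrt{g_{K-1}}\big)$$

has norm one and satisfies (11), because the $g_j$ decrease. Hence $w^*\in F_c$.

For $c\ge\tau$, the weights in (i) are admissible, and they place $\sum_ju_jv_j$ at distance $c^{-(K-1)}$ from $w^*$. Proposition 4.1 shows that this is minimal.

For $c<\tau$, choose $K$ with $g_K\le b^2$. The weights in (ii) place $\sum_ju_jv_j$ at squared distance $\sum_{j\ge1}\min\{g_j,b^2\}$ from $w^*$.

For the converse, define

$$\psi(p)=\min\{p,b^2\}+2b(\sqrt p-b)_+.$$

Its derivative is $\min\{1,b/\sqrt p\}$. Thus $\psi(p)=\int\min\{p,s\}\,\pi(ds)$ for a probability measure $\pi$ on $(0,\infty)$.

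Take any $K$, any $w\in F_c$ and any $s>0$. Applying (11) to $T=\{j\ge2:w_j^2>s\}$ gives

$$w_1^2+\sum_{j\ge2}\min\{w_j^2,s\}\ge|T|s+c^{-2|T|}\ge\sum_{j\ge1}\min\{g_j,s\}.$$

Integrating against $\pi$ yields $w_1^2+\sum_{j\ge2}\psi(w_j^2)\ge\sum_{j\ge1}\psi(g_j)$.

Finally, $\psi(x^2)=\min_{t\in\mathbb R}\{(x-t)^2+2b|t|\}$. Take $t=cu_j$ and use $\sum_{j\ge2}u_j\le1$. Then

$$\Big|w-\sum_ju_jv_j\Big|^2\ge w_1^2+\sum_{j\ge2}\psi(w_j^2)-2bc\ge\sum_{j\ge1}\psi(g_j)-2bc=\sum_{j\ge1}\min\{g_j,b^2\}.$$

This holds for every $u$, and hence for every weight law. □
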